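\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline\theta}
\newcommand{\hi}{\overline\theta}
\newcommand{\LS}{\textup{(LS)}}
\newcommand{\LSk}{\textup{(LS$_\kappa$)}}

\title{Inference on Optimal Profit in Nonlinear Pricing:\\ An Exact Condition and the Optimal Coverage Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A firm with a sample of $n$ consumer types can estimate its optimal profit by the in-sample profit of the best menu. Gon\c{c}alves and Furtado (2024) state that this estimator is always asymptotically normal and can be bootstrapped. We show that this holds for every type distribution if and only if marginal surplus is strictly log-supermodular, and that it then holds uniformly over distributions. Under a quantitative form of the condition, the bias is $O(n^{-2/3})$, and one- and two-sided confidence intervals have coverage errors $O(n^{-1/6})$ and $O(n^{-1/3})$. These bounds need no smoothness or shape restriction on the distribution. No one-sided confidence bound with root-$n$ precision improves on the exponent $1/6$.

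\medskip\noindent\textbf{Keywords:} Nonlinear pricing; Envelope theorem; Uniform inference; Bootstrap.\\
\textbf{JEL Classifications:} C12; C14; D42; D82.
\end{abstract}

\section{Introduction}

Before entering a market, a firm wants to know how much it could earn there with well-chosen prices. If market research supplies a sample of consumer types, the obvious estimate is the profit of the menu that does best on that sample. This estimate is optimistic, because the same data select the menu and evaluate it. Whether a confidence interval built around it can be trusted depends on the size of that optimism.

Gon\c{c}alves and Furtado (2024), henceforth GF, study this question in a general screening model. Their main results are an envelope theorem for optimal profit and, derived from it, asymptotic normality and bootstrap consistency at each fixed type distribution.\footnote{These are Theorems 2 and 3 in the 2024 version, to which we refer throughout.} The results give no error bound, no uniformity over distributions, and no plug-in variance estimator. They also need an additional hypothesis, as a two-type example will show.

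This paper makes three contributions. First, we find the exact hypothesis. Normality at every distribution and bootstrap consistency at every distribution are each equivalent to strict log-supermodularity of marginal surplus. The firm can check this condition without data. When it holds, both conclusions are uniform over all distributions, and the sample variance of profits is a valid variance estimator (Theorem~\ref{thm:normal}).

Second, we bound the error in finite samples. Under a quantitative form of the condition, the bias is at most of order $n^{-2/3}$. Coverage errors are at most of order $n^{-1/6}$ for one-sided intervals and $n^{-1/3}$ for symmetric ones (Theorem~\ref{thm:rates}). The distribution may have atoms, gaps and any pattern of bunching. The coverage bounds ask only that the variance of profit across consumers be bounded away from zero.

Third, we show that the exponent $1/6$ is optimal among all one-sided confidence bounds with root-$n$ precision (Theorem~\ref{thm:lower}). No bias correction, smoothing or resampling scheme can improve it.

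The rates come from an exponential inequality that compares any menu with the optimal one. We characterize exactly when it holds, including its constant (Theorem~\ref{thm:exp}). It also yields a corrected envelope theorem with a quadratic remainder (Theorem~\ref{thm:env}).

\subsection{Related Literature}

We take the model and the estimator from GF. The broader work on pricing from samples is mostly about the regret of the chosen prices. Examples include Huang, Mansour and Roughgarden (2018), Xie, Zhu and Shishkin (2022), Hanneke, Kalavasis, Moran and Velegkas (2026), and Balcan, Pagare and Singh (2026). The first of these obtains the rate $n^{-2/3}$, up to logarithms, for a single price under a monotone hazard rate. Our subject is the sampling distribution of estimated profit, and we restrict utility and cost instead of the shape of the distribution.

A second strand concerns inference on optimal values. Shapiro (1991) shows that the limit is in general an extremum of a Gaussian process over the set of optimizers. D\"umbgen (1993), Hirano and Porter (2012), and Fang and Santos (2019) describe the consequences of nondifferentiability for estimation and the bootstrap. Our negative results for two types are instances of that phenomenon. For treatment rules, Luedtke and van der Laan (2016) and Whitehouse, Chen, Austern and Syrgkanis (2025) recover normality by changing the estimator. We identify the screening models in which no change is needed, and the best uniform accuracy available in them.

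Pricing each unit separately is the demand-profile method of Wilson (1993). Yang (2026) shows that the method is exact when incremental demand curves are ordered by elasticity, which is the content of our log-supermodularity condition. We do not claim the pricing formula in Lemma~\ref{lem:rep} as new, and prove it because we need it for arbitrary distributions.

Finally, we borrow several statistical ideas. The inequality in Theorem~\ref{thm:exp} is called the central condition by van Erven et al.\ (2015). That it implies a variance bound, and that variance bounds give fast rates by localization (Koltchinskii, 2006), are known. What is new is its characterization in screening. Our lower bound uses priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

\medskip
Section~\ref{sec:setup} describes the model. Section~\ref{sec:value} studies the value function, Section~\ref{sec:inf} contains the results on inference, and Section~\ref{sec:end} concludes. Longer proofs are in the Appendix.

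\section{Setup}\label{sec:setup}

We keep GF's assumptions. Types lie in $\Theta=[\lo,\hi]$ and quantities in $X=[0,\overline x]$. Type $\theta$ obtains $v(\theta,x)-p$ from buying $x$ at price $p$. The function $v$ is $C^2$, supermodular and concave in $x$, with $v(\lo,\cdot)=v(\cdot,0)=0$. It is nondecreasing in each argument, and strictly increasing where it is positive. The cost $c$ is twice differentiable, convex and strictly increasing, with $c(0)=0$.

A menu $M$ is a compact subset of $X\times\mathbb R_+$ that contains $(0,0)$ and offers no positive quantity for free. Consumers break ties in the firm's favor, and $g_M(\theta)$ is the profit made on type $\theta$. Let $\F$ be the set of all distributions on $\Theta$. We write $Fh=\int h\,dF$ and $\|h\|_F=(Fh^2)^{1/2}$, and $\|F-G\|_\infty$ for the uniform distance between distribution functions. Optimal profit is
\[
\Pi(F)=\sup_M Fg_M,
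\]
and $\mathcal M^*(F)$ is the set of menus attaining it.

Surplus and marginal surplus are $W(\theta,x)=v(\theta,x)-c(x)$ and $s=W_x$. The function $s$ is continuous, nondecreasing and Lipschitz in the type, and nonincreasing in the quantity, with $s(\lo,\cdot)\le0$. We assume $s(\hi,0)>0$, since otherwise $\Pi\equiv0$. Put $s_+=\max\{s,0\}$ and $B=\int_X s_+(\hi,y)\,dy$.

The firm observes independent draws $\theta_1,\dots,\theta_n$ from $F$, with empirical distribution $F_n$. Let $F_n^*$ be the empirical distribution of $n$ independent draws from $F_n$, and set
\[
U_n=\sqrt n\,\big(\Pi(F_n)-\Pi(F)\big),\qquad U_n^*=\sqrt n\,\big(\Pi(F_n^*)-\Pi(F_n)\big).
\]
The bootstrap is \emph{consistent} at $F$ if the bounded Lipschitz distance between the conditional law of $U_n^*$ and the law of $U_n$ tends to zero in probability. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$. Constants $C$ may change from line to line, but never depend on $n$ or $F$.

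\section{The Value Function}\label{sec:value}

In this section we determine when $\Pi$ is differentiable, and in what sense.

\subsection{Two Obstacles}

GF state that $\Pi$ is Fr\'echet differentiable in $\|\cdot\|_\infty$ at every $F$, with derivative given by the profit of any optimal menu. They deduce that $U_n$ is asymptotically normal. Neither statement holds in full generality.\footnote{For a subgradient $D$ of $\Pi$ at $F$, their proof uses $\Pi(F)-\Pi(G)\ge D(F-G)$. The definition of a subgradient gives the opposite inequality. Their inference results for a fixed menu are unaffected.}

\begin{example}\label{ex:linear}
Let $\Theta=[0,3]$, $X=[0,1]$, $v=\theta x$ and $c=x$. If types $3$ and $2$ have probabilities $q$ and $1-q$, optimal profit is $\max\{1,2q\}$. At $q=1/2$, $U_n$ converges in law to the positive part of a standard normal variable.\qed
\end{example}

The uniform norm is too weak even in a very regular problem.

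\begin{example}\label{ex:norm}
Let $\Theta=X=[0,1]$, $v=\theta x$ and $c=x^2/2$. Let $F$ be uniform on $\Theta$ and $G$ uniform on $\{1/k,\dots,k/k\}$. The optimal menu $M$ for $F$ has $g_M(\theta)=(1/4-(1-\theta)^2)_+$, so $Gg_M=1/12+1/(8k)+O(k^{-2})$. By Lemma~\ref{lem:rep} below,
\[
\Pi(G)=\int_0^1\max_{1\le j\le k}\Big(\frac jk-y\Big)_+\frac{k+1-j}{k}\,dy=\frac1{12}+\frac1{4k}+O(k^{-2}).
\]
The remainder $\Pi(G)-Gg_M$ is therefore of the same order as $\|G-F\|_\infty=1/k$.\qed
\end{example}

\subsection{Log-Supermodular Marginal Surplus}

Where $s>0$, let $A=-W_{xx}/W_x$ be the Arrow--Pratt index of surplus.

\begin{definition}
Condition \LS\ holds if, for all $\theta<\theta'$, the ratio $s(\theta,y)/s(\theta',y)$ is strictly decreasing on $\{y:s(\theta,y)>0\}$. For $\kappa>0$, condition \LSk\ holds if, for all $y\in(0,\overline x)$, the function $A(\cdot,y)+\kappa s(\cdot,y)$ is nonincreasing on $\{\theta:s(\theta,y)>0\}$.
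\end{definition}

Condition \LS\ is strict log-supermodularity of $s$ where $s$ is positive. It is implied by \LSk. Indeed, under \LSk\ the logarithm of the ratio has derivative at most $-\kappa(s(\theta',y)-s(\theta,y))\le0$. If the ratio were constant on an interval, it would equal one there, and hence on some $[0,y]$ with $y>0$. This would give $v(\theta,y)=v(\theta',y)>0$, which is excluded.

\begin{example}
Suppose that, where $s>0$, the index $R=-v_{xx}/v_x$ is nonincreasing in $\theta$ and at least $a\ge0$. Since
\[
A=(R-a)\Big(1+\frac{c'}s\Big)+a+\frac{ac'+c''}{s},
\]
\LSk\ holds with $\kappa=\inf_X(ac'+c'')/s(\hi,0)^2$ whenever this number is positive. This covers the model of Mussa and Rosen (1978) with strongly convex cost. It also covers the linear-cost model of Maskin and Riley (1984) when $R$ is nonincreasing in the type and bounded away from zero.\qed
\end{example}

We describe a menu by the lowest type that buys each unit. A \emph{schedule} is a nondecreasing map $t:X\to\Theta\cup\{\infty\}$, where $\infty$ means that the unit is not sold. With the convention $s(\infty,\cdot)=0$, define
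\[
f_{\tau,y}(\theta)=s_+(\tau,y)\one\{\theta\ge\tau\},\qquad g_t=\int_X f_{t(y),y}\,dy.
\]
Each $g_t$ belongs to the convex set $\mathcal N$ of nondecreasing right-continuous functions from $\Theta$ to $[0,B]$.

Let $D_F(\tau)$ be the probability of $\{\theta\ge\tau\}$ under $F$. The best profit from unit $y$ alone is
\[
V_F(y)=\max_{\tau\in\Theta}s_+(\tau,y)D_F(\tau).
\]
The maximum exists by upper semicontinuity, and $V_F$ is continuous and nonincreasing. Let $t_F(y)$ be the smallest maximizer if $V_F(y)>0$, and $\infty$ otherwise.

\begin{lemma}\label{lem:rep}
For every menu $M$ there is a schedule $t$ with $g_M\le g_t$. Under \LS, $t_F$ is a schedule, and the maximizer is unique for all but countably many $y$ with $V_F(y)>0$. Moreover, with $g_F:=g_{t_F}$,
\[
\Pi(F)=\int_XV_F(y)\,dy=Fg_F=\max_tFg_t,
\]
and $g_M=g_F$ holds $F$-almost everywhere for every $M\in\mathcal M^*(F)$.
\end{lemma}

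All our necessity results use only two types. Take $\theta<\theta'$ with $s(\theta,0)>0$, and let $F_q$ put mass $1-q$ on $\theta$ and $q$ on $\theta'$. Write $\hat x=\sup\{y:s(\theta,y)>0\}$ and $W^*=\max_xW(\theta',x)$.

\begin{lemma}\label{lem:two}
For each $x\in[0,\hat x]$ some menu $M_x$ earns at least $W(\theta,x)$ on $\theta$ and at least $W^*-W(\theta',x)+W(\theta,x)$ on $\theta'$. Furthermore,
\begin{equation}\label{eq:two}
\Pi(F_q)=qW^*+\max_{x\in[0,\hat x]}\{W(\theta,x)-qW(\theta',x)\}.
\end{equation}
If \LS\ fails, then for some such pair of types and some $q\in(0,1)$ there are at least two maximizers.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rep}.

\subsection{Stability of Optimal Menus}

Under \LS, a schedule that earns nearly the optimal total must earn it from nearly the same consumers. This is true uniformly over distributions.

\begin{lemma}\label{lem:stab}
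Assume \LS. For every $\delta>0$ there is $\varepsilon>0$ such that, for all $F\in\F$ and all schedules $t$, $F(g_F-g_t)\le\varepsilon$ implies $\|g_t-g_F\|_F<\delta$.
\end{lemma}

The proof, in Appendix~\ref{app:stab}, is by compactness. The next result is its quantitative counterpart.

\begin{theorem}\label{thm:exp}
Fix $\kappa>0$. Condition \LSk\ holds if and only if
\begin{equation}\label{eq:exp}
\int e^{\kappa(g_M-g_{M^*})}\,dF\le1\quad\text{for all }F\in\F,\text{ all menus }M,\text{ and all }M^*\in\mathcal M^*(F).
\end{equation}
In that case, with $K=2e^{\kappa B}/\kappa$, every distribution $F$ and schedule $t$ satisfy
\begin{equation}\label{eq:var}
\|g_t-g_F\|_F^2\le K\,F(g_F-g_t).
\end{equation}
\end{theorem}

Inequality \eqref{eq:exp} says that $M^*$ remains optimal for a risk-loving firm with utility $e^{\kappa g}$, once types are reweighted by $e^{-\kappa g_{M^*}}$. The proof in Appendix~\ref{app:exp} verifies this one unit at a time. It rests on the observation that \LSk\ is log-supermodularity of $se^{-\kappa W}$.

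\subsection{An Envelope Theorem}

In view of Example~\ref{ex:norm}, we replace the uniform norm by the Hellinger distance, defined by $H(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$.

\begin{theorem}\label{thm:env}
Under \LS, uniformly over $F,G\in\F$ and $M\in\mathcal M^*(F)$,
\[
\Pi(G)-\Pi(F)-(G-F)g_M=o\big(H(F,G)\big)\quad\text{as }H(F,G)\to0.
\]
Under \LSk, the left side lies in $[0,CH(F,G)^2]$. If \LS\ fails, then $q\mapsto\Pi(F_q)$ has a kink in $(0,1)$ for some pair of types.
\end{theorem}

\begin{proof}
Assume \LS\ and write $H=H(F,G)$. The left side equals $\Pi(G)-Gg_M\ge0$. The functions $g_M$ and $g_F$ take values in $[-c(\overline x),B]$. They differ only on an $F$-null set, whose $G$-measure is at most $H^2$. It therefore suffices to bound $Gh$, where $h=g_G-g_F$.

Both $Gh$ and $-Fh$ are nonnegative. By Cauchy--Schwarz, their sum $r$ satisfies
\[
r=(G-F)h\le H\big(2\|h\|_F^2+2\|h\|_G^2\big)^{1/2}\le2BH.
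\]
Lemma~\ref{lem:stab} shows that both norms vanish uniformly as $H\to0$, so $r=o(H)$. Under \LSk, \eqref{eq:var} gives $r\le H\sqrt{2Kr}$, that is, $r\le2KH^2$.

If \LS\ fails, two maximizers in \eqref{eq:two} give two supporting lines with different slopes $W^*-W(\theta',x)$.
\end{proof}

\section{Inference on Optimal Profit}\label{sec:inf}

The empirical distribution need not converge in Hellinger distance, so we do not use a delta method. We apply the stability results directly. Under \LS,
\begin{equation}\label{eq:dec}
\Pi(F_n)-\Pi(F)=(F_n-F)g_F+r_n,\qquad r_n:=F_n(g_{F_n}-g_F)\ge0.
\end{equation}
The first term is a centered sample mean. The second is the gain from fitting the menu to the sample.

Let $\sigma_F^2$ be the variance of $g_F$ under $F$, and let $\F(\sigma_0)=\{F:\sigma_F\ge\sigma_0\}$. Set $\hat\sigma=\sigma_{F_n}$ and $T_n=U_n/\hat\sigma$, with $T_n=0$ if $\hat\sigma=0$. By Lemma~\ref{lem:rep}, $\hat\sigma^2$ is the sample variance of the profits earned by any menu that is optimal for $F_n$.

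\subsection{Asymptotic Normality}

\begin{theorem}\label{thm:normal}
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Condition \LS\ holds.
\item For every $F\in\F$, $U_n$ converges in law to a normal distribution, possibly degenerate.
\item The bootstrap is consistent at every $F\in\F$.
\end{enumerate}
When they hold, $\sup_{F\in\F}\sqrt n\,\E_Fr_n\to0$. The limit in \textup{(b)} is $N(0,\sigma_F^2)$, and both \textup{(b)} and \textup{(c)} hold uniformly over $\F$ in the bounded Lipschitz distance. Moreover, $\hat\sigma-\sigma_F\to0$ in probability uniformly over $\F$, and for every $\sigma_0>0$,
\[
\sup_{F\in\F(\sigma_0)}\sup_z|\PP_F(T_n\le z)-\Phi(z)|\to0.
\]
\end{theorem}

Thus, in every model where GF's conclusion is true, it is true uniformly, and inference requires solving only one pricing problem. The proof is in Appendix~\ref{app:inf}.

\subsection{Coverage Accuracy}

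\begin{theorem}\label{thm:rates}
Assume \LSk, and fix $\sigma_0>0$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $n$ and all $F\in\F$,
\[
\PP_F(r_n>Cn^{-2/3})\le e^{-n^{1/3}},\qquad 0\le\E_F\Pi(F_n)-\Pi(F)\le Cn^{-2/3}.
\]
\item For all $n$ and all $F\in\F(\sigma_0)$, the standardized bias $b_n(F)=\sqrt n\,\E_Fr_n/\sigma_F$ lies in $[0,Cn^{-1/6}]$, and
\[
\sup_z\big|\PP_F(T_n\le z)-\Phi(z-b_n(F))\big|\le Cn^{-1/3}.
\]
\item Uniformly over $\F(\sigma_0)$,
\begin{align*}
\PP_F\big(\Pi(F)\ge\Pi(F_n)-z_{1-\alpha}\hat\sigma/\sqrt n\big)&=1-\alpha+O(n^{-1/6}),\\
\PP_F\big(|\Pi(F)-\Pi(F_n)|\le z_{1-\alpha/2}\hat\sigma/\sqrt n\big)&=1-\alpha+O(n^{-1/3}).
\end{align*}
The same holds if $z_{1-\alpha}\hat\sigma$ and $z_{1-\alpha/2}\hat\sigma$ are replaced by the conditional $(1-\alpha)$-quantiles of $U_n^*$ and $|U_n^*|$, respectively.
\end{enumerate}
The constants depend only on $(v,c,\kappa)$, together with $\sigma_0$ in \textup{(ii)} and $(\sigma_0,\alpha)$ in \textup{(iii)}.
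\end{theorem}

The proof, also in Appendix~\ref{app:inf}, has two steps. Inequality \eqref{eq:var} confines $g_{F_n}$ to a ball of radius of order $n^{-1/3}$ around $g_F$. Replacing one observation then barely changes $r_n$, so $r_n$ acts as a deterministic shift. A shift has only a second-order effect on the coverage of a symmetric interval.

\subsection{A Limit to Accuracy}

A firm that wants a profit guarantee needs the one-sided bound, and might hope to improve it by estimating the bias. The next result shows that this cannot change the exponent. Call a sequence of possibly randomized statistics $L_n$ \emph{root-$n$ on} $\F(\sigma_0)$ if
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\sup_{F\in\F(\sigma_0)}\PP_F\big(\sqrt n\,|L_n-\Pi(F)|>J\big)=0.
\]
The lower confidence bounds in Theorem~\ref{thm:rates} have this property. Some such requirement is needed, since randomizing between a very low and a very high number gives exact coverage.

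\begin{theorem}\label{thm:lower}
Assume \LS. There is $\sigma_0>0$ such that, for every sequence $L_n$ that is root-$n$ on $\F(\sigma_0)$, every $\alpha\in(0,1)$ and every $\varepsilon>0$,
\[
\sup_{F\in\F(\sigma_0)}\big|\PP_F(L_n\le\Pi(F))-(1-\alpha)\big|\ge n^{-1/6-\varepsilon}
\]
for all large $n$.
\end{theorem}

The exponent $1/6$ is therefore optimal in every model covered by Theorem~\ref{thm:rates}. The proof in Appendix~\ref{app:lower} constructs slightly more than $n^{1/3}$ types, each on the verge of being offered an item of its own. Raising the demand at such a type raises optimal profit, while lowering it has no effect. The changes can be made statistically undetectable, although their total effect on profit is almost $n^{-2/3}$.

\section{Concluding Remarks}\label{sec:end}

One property of marginal surplus decides whether standard inference on optimal profit is valid for all type distributions. It holds in standard models with curvature and fails in the linear model. Where it fails, normality may still hold at particular distributions, but the firm then needs an assumption about the distribution it is trying to learn.

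Two questions remain open. Our one-sided bounds match in the exponent but leave room for a subpolynomial improvement. We also have not shown that $n^{-1/3}$ is optimal for two-sided intervals.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balcan, M.-F., T. Pagare and K. Singh (2026). Learning to price with persuasion. arXiv:2608.16699.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique} 334, 495--500.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
\item Chen, L. H. Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
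\item D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probability Theory and Related Fields} 95, 125--140.
\item van Erven, T., P. Gr\"unwald, N. Mehta, M. Reid and R. Williamson (2015). Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research} 16, 1793--1861.
\item Fang, Z. and A. Santos (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies} 86, 377--412.
\item Gon\c{c}alves, D. and B. A. Furtado (2024). Statistical mechanism design: Robust pricing, estimation and inference. arXiv:2405.17178.
\item Hanneke, S., A. Kalavasis, S. Moran and G. Velegkas (2026). On the learning curves of revenue maximization. arXiv:2604.26922.
\item Hirano, K. and J. Porter (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
\item Huang, Z., Y. Mansour and T. Roughgarden (2018). Making the most of your samples. \emph{SIAM Journal on Computing} 47, 651--674.
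\item Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Annals of Statistics} 34, 2593--2656.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.
\item Maskin, E. and J. Riley (1984). Monopoly with incomplete information. \emph{RAND Journal of Economics} 15, 171--196.
\item Milgrom, P. and I. Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 583--601.
\item Mussa, M. and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research} 30, 169--186.
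\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Whitehouse, J., Q. Chen, M. Austern and V. Syrgkanis (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
\item Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.
\item Xie, H., Y. Zhu and D. Shishkin (2022). On the limitations of data-based price discrimination. arXiv:2204.12723.
\item Yang, F. (2026). Screening frontiers. arXiv:2602.20087.
\end{list}}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:rep} and \ref{lem:two}}\label{app:rep}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Given $M$, let $x(\theta)$ be the largest quantity among the items that type $\theta$ may choose under the tie-breaking rule. Suppose $\theta<\theta'$ and $x(\theta)>x(\theta')$. Supermodularity makes both types indifferent between the two items. The items must then be equally profitable, which contradicts the choice of $x(\theta')$. So $x(\cdot)$ is nondecreasing.

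Let $t(y)=\inf\{\theta:x(\theta)>y\}$, with $\inf\emptyset=\infty$. By the envelope formula (Milgrom and Segal, 2002) and Fubini's theorem, the utility of type $\theta$ is
\[
\int_{\lo}^\theta v_\theta(z,x(z))\,dz=\int_0^{x(\theta)}\big[s(\theta,y)-s(t(y),y)\big]dy.
\]
Subtracting this from $W(\theta,x(\theta))$ gives
\begin{equation}\label{eq:gM}
g_M(\theta)=\int_Xs(t(y),y)\one\{x(\theta)>y\}\,dy\le g_t(\theta).
\end{equation}
Every schedule satisfies $Fg_t\le\int V_F$, so $\Pi(F)\le\int V_F$.

Now assume \LS. Take $y<y'$ with $V_F(y')>0$, and maximizers $\tau$ at $y$ and $\tau'$ at $y'$. If $\tau'<\tau$, optimality gives
\[
\frac{s(\tau',y)}{s(\tau,y)}\le\frac{D_F(\tau)}{D_F(\tau')}\le\frac{s(\tau',y')}{s(\tau,y')},
\]
contrary to \LS. The sets of maximizers are therefore ordered. Hence $t_F$ is nondecreasing, and only countably many of these sets have more than one point.

Let $y_F$ be the length of $\{V_F>0\}$, and offer each $x\in[0,y_F]$ at the price $\int_0^xv_x(t_F(y),y)\,dy$. This is a menu. By supermodularity, it is optimal for type $\theta$ to buy the units with $t_F(y)\le\theta$, so the firm earns at least $g_F(\theta)$. Since $Fg_F=\int V_F$, the formula for $\Pi(F)$ follows.

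Finally, let $M$ be optimal. For almost every $y$, the integrand in \eqref{eq:gM} must have expectation $V_F(y)$. If $V_F(y)=0$, the integrand then vanishes $F$-almost everywhere. If $V_F(y)>0$ and the maximizer is unique, then $t(y)=t_F(y)$, and $\{x(\cdot)>y\}$ equals $[t_F(y),\hi]$ up to an $F$-null set. Fubini's theorem gives $F|g_M-g_F|=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $x'\ge\hat x$ maximize $W(\theta',\cdot)$, and let
\[
M_x=\big\{(0,0),\ (x,v(\theta,x)),\ (x',v(\theta',x')-v(\theta',x)+v(\theta,x))\big\}.
\]
By supermodularity, the second item is optimal for $\theta$ and the third for $\theta'$. This proves the first claim and the inequality $\ge$ in \eqref{eq:two}.

Conversely, suppose $\theta$ buys $x$ from some menu. Participation of $\theta$ and incentive compatibility for $\theta'$ bound profit by $qW^*+W(\theta,x)-qW(\theta',x)$. This expression is nonincreasing for $x>\hat x$, which proves \eqref{eq:two}.

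Suppose \LS\ fails for the pair $\theta<\theta'$. Define $\phi$ by $\phi(W(\theta',x))=W(\theta,x)$ for $x\in[0,\hat x]$. It is continuous and strictly increasing, with $\phi(0)=0$ and $\phi(z)<z$ for $z>0$. Its derivative is the ratio $s(\theta,x)/s(\theta',x)$, so $\phi$ is not strictly concave. Its least concave majorant therefore has an affine piece, and some line lies weakly above $\phi$ and touches it at two points $z_1<z_2$. The slope $q$ of this line is positive. The line is nonnegative at zero, so $qz_2\le\phi(z_2)<z_2$ and $q<1$. The two contact points give two maximizers.
\end{proof}

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}

Suppose that distributions $G_k$ and schedules $t_k$ satisfy $G_k(g_{G_k}-g_{t_k})\to0$ and $\|g_{t_k}-g_{G_k}\|_{G_k}\ge\delta$. The functions $\Gamma_k(y)=V_{G_k}(y)-G_kf_{t_k(y),y}$ are nonnegative, and their integrals tend to zero. Pass to a subsequence along which $\Gamma_k\to0$ almost everywhere and $G_k$ converges weakly to some $F$.

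If $\tau_k\to\tau$, the portmanteau theorem gives $\limsup D_{G_k}(\tau_k)\le D_F(\tau)$. It also gives $\liminf D_{G_k}(\tau-\eta)\ge D_F(\tau)$ for $\eta>0$. Since $s$ is continuous and $s_+(\lo,\cdot)=0$, it follows that $V_{G_k}(y)\to V_F(y)$. It also follows that every limit point of a sequence $\tau_k\in\Theta$ with $G_kf_{\tau_k,y}\to V_F(y)$ is a maximizer for $F$.

Let $e_k(y)=G_k|f_{t_k(y),y}-f_{t_{G_k}(y),y}|$. If $V_F(y)=0$, then $e_k(y)\le2V_{G_k}(y)\to0$. For almost every other $y$, the maximizer for $F$ is unique and $\Gamma_k(y)\to0$. Both $t_k(y)$ and $t_{G_k}(y)$ are then eventually finite and converge to $t_F(y)$. For $\tau<\tau'$ we have $(f_{\tau',y}-f_{\tau,y})_+\le C(\tau'-\tau)$. Using $|a|=2a_+-a$, we obtain
\[
e_k(y)\le\Gamma_k(y)+2C|t_k(y)-t_{G_k}(y)|\to0.
\]
By dominated convergence, $\|g_{t_k}-g_{G_k}\|_{G_k}^2\le B\int e_k\to0$, a contradiction.\qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

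\paragraph{Sufficiency.} Assume \LSk\ and fix $F$. For a schedule $t$, let $p_t(y)=s_+(t(y),y)$ and $P_t(y)=\int_0^yp_t$. Write $p$ and $P$ when $t=t_F$. Let $x_F(\theta)$ be the length of $\{y:t_F(y)\le\theta\}$, so that $g_F=P\circ x_F$. Define
\[
\tilde V=e^{-\kappa P}V_F,\qquad w(y)=\kappa\int_y^{\overline x}\tilde V(z)\,dz,\qquad \tilde D(\theta)=\int_{[\theta,\hi]}e^{-\kappa g_F}\,dF,
\]
with $\tilde D(\infty)=0$.

Fix $\theta\in\Theta$ and put $b=x_F(\theta)$. Then $t_F(z)\le\theta$ for $z<b$, and $t_F(z)>\theta$ for $z>b$. For $\theta'\ge\theta$,
\[
e^{-\kappa P(b)}-e^{-\kappa g_F(\theta')}=\kappa\int_b^{\overline x}p(z)e^{-\kappa P(z)}\one\{\theta'\ge t_F(z)\}\,dz.
\]
Integrating over $\theta'\ge\theta$ gives
\begin{equation}\label{eq:id}
\tilde D(\theta)+w(b)=e^{-\kappa P(b)}D_F(\theta).
\end{equation}
In particular, $\tilde D(\lo)+w(0)=1$. We claim that, for all $y\in X$,
\begin{equation}\label{eq:key}
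s_+(\theta,y)\big[\tilde D(\theta)+w(y)\big]\le\tilde V(y).
\end{equation}

This is trivial if $s(\theta,y)\le0$. If $s(\theta,y)>0$ and $V_F(y)=0$, then $D_F(\theta)=w(y)=0$ and it is again trivial. So let $y$ belong to the interval $I=\{z:s(\theta,z)>0,\ V_F(z)>0\}$, which contains $[0,b)$. On $I$ define
\[
\varphi(z)=\frac{\tilde V(z)}{s(\theta,z)Q(z)},\qquad\text{where }Q(z)=e^{-\kappa W(\theta,z)}.
\]

The function $c'$ is monotone and everywhere differentiable, hence absolutely continuous. So is $V_F$, because $|V_F(z)-V_F(z')|\le C|z-z'|+|c'(z)-c'(z')|$. For $z\in I$, the function $s(t_F(z),\cdot)D_F(t_F(z))$ touches $V_F$ from below at $z$. Hence $(\log V_F)'(z)=-A(t_F(z),z)$ almost everywhere on $I$, and
\[
(\log\varphi)'(z)=(A+\kappa s)(\theta,z)-(A+\kappa s)(t_F(z),z).
\]
By \LSk, $\varphi$ is nonincreasing to the left of $b$ and nondecreasing to its right. We also have $\kappa\tilde V=-\varphi Q'$ on $I$. Since $s(\theta,z)D_F(\theta)\le V_F(z)$, \eqref{eq:id} gives
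\begin{equation}\label{eq:mid}
\tilde D(\theta)+w(b)\le\varphi(z)Q(z)\quad\text{for }z\in I,\ z\le b.
\end{equation}

If $y<b$, letting $z\uparrow b$ in \eqref{eq:mid} bounds its left side by $\varphi(y)Q(b)$. Also $w(y)-w(b)\le\varphi(y)(Q(y)-Q(b))$. If $y\ge b$, use \eqref{eq:mid} at $z=b$, together with $w(b)-w(y)\ge\varphi(b)(Q(b)-Q(y))$ and $\varphi(b)\le\varphi(y)$. In both cases $\tilde D(\theta)+w(y)\le\varphi(y)Q(y)$, which is \eqref{eq:key}.

For any schedule $t$, we have $e^{\kappa g_t(\theta)}=1+\kappa\int_Xp_t(y)e^{\kappa P_t(y)}\one\{\theta\ge t(y)\}\,dy$. Applying \eqref{eq:key} with $\theta=t(y)$ yields
\begin{align*}
Fe^{\kappa(g_t-g_F)}&=\tilde D(\lo)+\kappa\int_Xe^{\kappa P_t(y)}p_t(y)\tilde D(t(y))\,dy\\
&\le\tilde D(\lo)+\kappa\int_Xe^{\kappa P_t}\big(\tilde V-p_tw\big)\,dy\\
&=\tilde D(\lo)-\int_X\big(e^{\kappa P_t}w\big)'\,dy=\tilde D(\lo)+w(0)=1.
\end{align*}
Lemma~\ref{lem:rep} now gives \eqref{eq:exp}. For \eqref{eq:var}, apply the inequality $e^u\ge1+u+e^{-\kappa B}u^2/2$, valid for $u\ge-\kappa B$, to $u=\kappa(g_t-g_F)$.

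\paragraph{Necessity.} Assume \eqref{eq:exp}. By strict convexity of the exponential, any two optimal menus earn the same profit on almost every type. If $x$ is a maximizer in \eqref{eq:two} and $q\in(0,1)$, then $M_x$ is optimal and its two profit bounds hold with equality. Distinct maximizers give distinct profits $W(\theta,x)$. Lemma~\ref{lem:two} therefore implies \LS.

Fix $\theta<\theta'$ and $y\in(0,\overline x)$ with $s(\theta,y)>0$. By \LS, $q=s(\theta,y)/s(\theta',y)$ lies in $(0,1)$, and $y\in(0,\hat x)$ is a maximizer in \eqref{eq:two}. Put $a(x)=W(\theta,x)-W(\theta,y)$ and $\tilde a(x)=W(\theta',x)-W(\theta',y)$. Applying \eqref{eq:exp} to $F_q$, $M_x$ and $M_y$ gives
\[
(1-q)e^{\kappa a(x)}+qe^{\kappa(a(x)-\tilde a(x))}\le1\quad\text{for }x\in[0,\hat x],
\]
with equality at $x=y$. The second derivative of the left side at $y$ is thus nonpositive. It equals
\[
\kappa s(\theta,y)\big[(A+\kappa s)(\theta',y)-(A+\kappa s)(\theta,y)\big],
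\]
which proves \LSk.\qed

\section{Proofs of Theorems \ref{thm:normal} and \ref{thm:rates}}\label{app:inf}

We use three published results, each with a universal constant $C$. Let $\mathcal H$ be a class of functions with $|h|\le b$ and $\|h\|_F<\delta$, and let $Z=\sup_{\mathcal H}|(F_n-F)h|$. Write $N_{[\,]}$ for bracketing numbers in $L^2(F)$.
\begin{enumerate}[label=(T\arabic*)]
\item The monotone functions with values in $[0,1]$ satisfy $\log N_{[\,]}(\eta)\le C/\eta$ for every $F$. If $J=\int_0^\delta(1+\log N_{[\,]}(\eta,\mathcal H))^{1/2}d\eta$, then $\E Z\le C(J/\sqrt n+bJ^2/(n\delta^2))$. (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2.)
\item For countable $\mathcal H$ and $u>0$, we have $Z\le2\E Z+C(\delta\sqrt{u/n}+bu/n)$ with probability at least $1-e^{-u}$. (Talagrand's inequality; see Bousquet, 2002.)
\item Let $\xi_i=\xi_i(\theta_i)$ be centered, and let $S=\sum_i\xi_i$ have variance one. Let $\Delta$ be a function of the sample and $\Delta_i$ a function of $(\theta_j)_{j\ne i}$. Then
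\[
\sup_z|\PP(S+\Delta\le z)-\Phi(z)|\le C\sum_i\E|\xi_i|^3+\E|S\Delta|+\sum_i\E|\xi_i(\Delta-\Delta_i)|.
\]
(Chen and Shao, 2007, Theorem 2.1.)
\end{enumerate}

Assume \LS\ for now. Let $\mathcal H_\delta=\{g-g_F:g\in\mathcal N,\ \|g-g_F\|_F<\delta\}$ and
\[
Z(\delta)=\sup_{h\in\mathcal H_\delta}\max\big\{|(F_n-F)h|,\ |(F_n-F)h^2|\big\}.
\]
Pointwise approximation by step functions reduces this to a countable supremum. Squaring multiplies bracket widths and norms by at most $2B$. So (T1) applies to both classes with $J\le C\sqrt\delta$, and
\begin{equation}\label{eq:Z}
\E Z(\delta)\le C\Big(\sqrt{\delta/n}+\frac1{n\delta}\Big),\qquad0<\delta\le1.
\end{equation}
Write $\hat h=g_{F_n}-g_F$. Both $r_n=F_n\hat h$ and $-F\hat h$ are nonnegative. Since $\hat h$ is a difference of two members of $\mathcal N$,
\begin{equation}\label{eq:basic}
r_n-F\hat h=(F_n-F)\hat h\le2B\|F_n-F\|_\infty.
\end{equation}

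\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Assume (a). Fix $\delta\in(0,1]$ and take $\varepsilon$ from Lemma~\ref{lem:stab}. If $2B\|F_n-F\|_\infty\le\varepsilon$, then $\hat h\in\mathcal H_\delta$ and $r_n\le Z(\delta)$ by \eqref{eq:basic}. Otherwise $r_n\le4B^2\|F_n-F\|_\infty^2/\varepsilon$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\|F_n-F\|_\infty^2\le C/n$. With \eqref{eq:Z}, we obtain
\[
\limsup_n\sup_F\sqrt n\,\E_Fr_n\le C\sqrt\delta,
\]
and $\delta$ is arbitrary. The same argument shows that $\|\hat h\|_F\to0$ in probability, uniformly in $F$.

Because $0\le g_F\le B$, Lindeberg's theorem applies to $\sqrt n(F_n-F)g_F$ along any sequence of distributions for which $\sigma_F$ converges. By \eqref{eq:dec}, the law of $U_n$ is therefore within bounded Lipschitz distance $\eta_n$ of $N(0,\sigma_F^2)$, where $\eta_n\to0$ does not depend on $F$. Apply this bound with $F_n$ in place of $F$. It shows that the conditional law of $U_n^*$ is within $\eta_n$ of $N(0,\hat\sigma^2)$.

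Both $g_{F_n}$ and its square are monotone, so the variances of $g_{F_n}$ under $F_n$ and under $F$ differ by at most $3B^2\|F_n-F\|_\infty$. Its standard deviation under $F$ is within $\|\hat h\|_F$ of $\sigma_F$. Hence $\hat\sigma-\sigma_F\to0$ in probability, uniformly in $F$. This proves (b) and (c) in their uniform versions. The claim about $T_n$ follows from Slutsky's and P\'olya's theorems, applied along arbitrary sequences in $\F(\sigma_0)$.

Now suppose (a) fails, and take $F=F_q$ as in the last claim of Lemma~\ref{lem:two}. By \eqref{eq:two}, $\psi(q')=\Pi(F_{q'})$ is convex and nondecreasing, with one-sided derivatives $\beta_+>\beta_-\ge0$ at $q$. Uniformly for bounded $z$,
\[
\sqrt n\big(\psi(q+z/\sqrt n)-\psi(q)\big)\to\ell(z):=\max\{\beta_+z,\beta_-z\}.
\]
Let $\hat q$ be the sample frequency of the high type. Then $Y_n=\sqrt n(\hat q-q)$ converges in law to $Y\sim N(0,q(1-q))$, and $U_n$ converges in law to $\ell(Y)$. This variable has median zero and positive mean, so it is not normal. Thus (b) fails.

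The conditional law of $U_n^*$ is within $o_p(1)$ of the law of $\ell(z+Y)-\ell(z)$, evaluated at $z=Y_n$. As $z\to\infty$, that law tends to the normal law of $\beta_+Y$. For large $z_0$, the bootstrap law therefore stays away from the law of $\ell(Y)$ on the event $\{z_0\le Y_n\le z_0+1\}$. This event has positive limiting probability, so (c) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
It suffices to treat large $n$, since constants can be enlarged.

(i) Let $\delta=an^{-1/3}$ with $a\ge1$. By \eqref{eq:Z} and (T2) with $u=n^{1/3}$, we have $Z(\delta)\le Can^{-2/3}$ with probability at least $1-e^{-n^{1/3}}$, where $C$ does not depend on $a$. Fix $a$ so large that this bound is below $\delta^2/(2K)$.

Suppose that $\|\hat h\|_F\ge\delta$ on this event, and let $\lambda=\delta/(2\|\hat h\|_F)$. Convexity of $\mathcal N$ gives $\lambda\hat h\in\mathcal H_\delta$. By \eqref{eq:basic} and \eqref{eq:var},
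\[
Z(\delta)\ge\lambda(F_n-F)\hat h\ge-\lambda F\hat h\ge\lambda\|\hat h\|_F^2/K\ge\delta^2/(2K),
\]
a contradiction. So $\hat h\in\mathcal H_\delta$ on the event, and there
\begin{equation}\label{eq:good}
r_n+F\hat h^2+F_n\hat h^2\le2\delta^2+2Z(\delta)\le Cn^{-2/3}.
\end{equation}
The left side is always bounded by $B+2B^2$, so its expectation is also at most $Cn^{-2/3}$. By \eqref{eq:dec}, the bias equals $\E r_n$. This proves (i).

(ii) The bound on $b_n(F)$ follows from (i). Let $r_n'$ be $r_n$ computed after replacing $\theta_1$ by an independent copy $\theta_1'$. Since $r_n=\max_tF_n(g_t-g_F)$,
\[
r_n-r_n'\le\big(\hat h(\theta_1)-\hat h(\theta_1')\big)/n.
\]
The pair $(r_n,r_n')$ is exchangeable, and $\hat h$ is a symmetric function of the sample. Therefore
\[
\E(r_n-r_n')^2=2\E(r_n-r_n')_+^2\le\frac4{n^2}\E\big(F_n\hat h^2+F\hat h^2\big)\le Cn^{-8/3}.
\]
Set
\[
\xi_i=\frac{g_F(\theta_i)-\Pi(F)}{\sigma_F\sqrt n},\qquad\Delta=\frac{\sqrt n(r_n-\E r_n)}{\sigma_F},\qquad\Delta_i=\E[\Delta\mid\theta_j,\ j\ne i].
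\]
Then $\E(\Delta-\Delta_i)^2\le Cn^{-5/3}$, and the Efron--Stein inequality gives $\E\Delta^2\le Cn^{-2/3}$. By Cauchy--Schwarz, the three terms in (T3) are at most $Cn^{-1/2}$, $Cn^{-1/3}$ and $Cn^{-1/3}$. Since $U_n/\sigma_F=S+\Delta+b_n(F)$,
\begin{equation}\label{eq:BE}
\sup_z\big|\PP_F(U_n/\sigma_F\le z)-\Phi(z-b_n(F))\big|\le Cn^{-1/3}.
\end{equation}

The sample standard deviation of $g_F$ is within $(F_n\hat h^2)^{1/2}$ of $\hat\sigma$. Combine \eqref{eq:good} with Hoeffding's inequality for $F_ng_F$ and $F_ng_F^2$. Outside an event of probability $O(1/n)$, this gives
\begin{equation}\label{eq:sig}
|\hat\sigma/\sigma_F-1|\le Cn^{-1/3}.
\end{equation}
For bounded $b$ and $|\eta|\le1/2$, we have $\sup_z|\Phi((1+\eta)z-b)-\Phi(z-b)|\le C|\eta|$. So \eqref{eq:BE} and \eqref{eq:sig} imply (ii).

(iii) The first two claims follow from (ii) and the bounds
\[
|\Phi(z-b)-\Phi(z)|\le|b|,\qquad|\Phi(z-b)-\Phi(-z-b)-(2\Phi(z)-1)|\le b^2.
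\]
When \eqref{eq:sig} holds and $n$ is large, $F_n\in\F(\sigma_0/2)$, so \eqref{eq:BE} applies with $F_n$ in place of $F$. The conditional quantiles of $U_n^*$ and $|U_n^*|$ are then $\hat\sigma(z_{1-\alpha}+O(n^{-1/6}))$ and $\hat\sigma(z_{1-\alpha/2}+O(n^{-1/3}))$, with nonrandom bounds on the error terms. Applying (ii) at these bounds proves the bootstrap claims.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Since $s(\lo,0)\le0<s(\hi,0)$, the mean value theorem and continuity give $s_0>0$ and a nondegenerate rectangle $[\theta^-,\theta^+]\times[0,3\ell]$ on which $s\ge s_0$ and $s_\theta\ge s_0$. Take $\sigma_0=3\ell s_0/8$. We may assume $\varepsilon<1$. Let $m=\lceil n^{1/3+\varepsilon/4}\rceil$, with $n$ large. Constants implicit in order statements do not depend on $n$.

\paragraph{Step 1: A distribution with many ties.} Let $\theta^-=\tau_0<\dots<\tau_m=\theta^+$ be equally spaced, and let $\tau_j'=(\tau_{j-1}+\tau_j)/2$. On $[0,3\ell]$, the function $\Lambda_j=\log\big(s(\tau_j,\cdot)/s(\tau_{j-1},\cdot)\big)$ is increasing by \LS, and $0\le\Lambda_j\le C/m$. For $\xi\in[0,\ell]$ and a constant $\gamma\in(0,1)$ chosen below, put
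\[
y_j=\xi+j\ell/m,\qquad\eta=\gamma\ell/m,\qquad\nu_j=\Lambda_j(y_j+\eta)-\Lambda_j(y_j)\ge0.
\]
Then $\int_0^\ell\nu_j\,d\xi\le C\eta/m$. We can therefore fix $\xi$ with $\sum_{j=1}^m\nu_j\le C\gamma/m$. At least half of the indices satisfy $\nu_j\le2C\gamma/m^2$, with $C$ independent of $\gamma$. Call these indices \emph{good}.

Set $D_0=1$, and define $d_j$ and $D_j$ for $j=1,\dots,m$ by
\begin{equation}\label{eq:ties}
s(\tau_{j-1},y_j)D_{j-1}=s(\tau_j',y_j)d_j=s(\tau_j,y_j)D_j.
\end{equation}
The number $D_m=\exp(-\sum_j\Lambda_j(y_j))$ is bounded away from zero. Hence $D_{j-1}-d_j$ and $d_j-D_j$ are positive and of exact order $1/m$, uniformly in $j$.

For $u\in\mathbb R^m$ with $\max_j|u_j|=O(m^{-2})$, let $G_u$ be the distribution on the points $\tau_j,\tau_j'$ with
\[
D_{G_u}(\tau_j)=D_j,\qquad D_{G_u}(\tau_j')=d_j+u_j.
\]
Define $V_0(y)=\max_js_+(\tau_j,y)D_j$ and $\Pi_0=\int_XV_0\in[3\ell s_0,B]$. Then $V_{G_u}\ge V_0$ for every $u$.

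\paragraph{Step 2: The effect of $u$ on profit.} Compare any two of the three types in \eqref{eq:ties}. By \LS, the lower type has the weakly larger value of $s_+D_{G_0}$ for $y\le y_j$, and the higher type does for $y\ge y_j$. It follows that $s_+(\tau_j',\cdot)d_j\le V_0$ on $X$, and that $V_0=s(\tau_j,\cdot)D_j$ on $[y_j,y_{j+1}]$. The maximum defining $V_{G_u}$ is attained on the support of $G_u$. By Lemma~\ref{lem:rep},
\begin{equation}\label{eq:flat}
\Pi(G_u)=\Pi_0\quad\text{whenever all }u_j\le0.
\end{equation}

Suppose instead that $j$ is good and $u_j=m^{-2}$. By \LS, the increments of $\log\big(s(\tau_j,\cdot)/s(\tau_j',\cdot)\big)$ are at most those of $\Lambda_j$. For $y\in[y_j,y_j+\eta]$ we thus have
\[
V_{G_u}(y)\ge s(\tau_j',y)(d_j+m^{-2})\ge e^{-\nu_j}V_0(y)+\frac{s_0}{m^2}\ge V_0(y)+\frac{s_0}{2m^2},
\]
once $\gamma$ is fixed small enough. These intervals are disjoint. Each such index therefore adds at least $s_0\gamma\ell/(2m^3)$ to $\Pi(G_u)-\Pi_0$.

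\paragraph{Step 3: Two priors that the data cannot distinguish.} Fix an integer $k\ge1$, chosen below. For $i=0,\dots,k$, give the point $(1-i)/m^2$ the weight $2^{1-k}\binom ki$. Let $\mu_0$ consist of the points with $i$ odd and $\mu_1$ of those with $i$ even. Both are probability measures. Their moments of order less than $k$ agree, because a $k$th difference annihilates polynomials of lower degree. The measure $\mu_0$ has no positive points, while $\mu_1$ puts mass $2^{1-k}$ on $m^{-2}$.

Under $\PP_a$, for $a\in\{0,1\}$, draw the $u_j$ independently from $\mu_a$. Independently, draw $\lambda$ uniformly from $[1/4,3/4]$. Then draw the sample from
\[
F=(1-\lambda)\delta_{\lo}+\lambda G_u,
\]
where $\delta_{\lo}$ is the point mass at $\lo$. Lemma~\ref{lem:rep} gives $\Pi(F)=\lambda\Pi(G_u)$. Since $g_F(\lo)=0$, we have $\sigma_F^2\ge(1-\lambda)\Pi(F)^2\ge\sigma_0^2$.

By \eqref{eq:flat}, $\Pi(F)=\lambda\Pi_0$ under $\PP_0$. By Step 2 and Hoeffding's inequality, there is a number $\rho>0$ of exact order $m^{-2}$ with
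\begin{equation}\label{eq:gap}
\PP_1\big(\Pi(F)\ge\lambda(\Pi_0+\rho)\big)\ge1-1/n.
\end{equation}

We next compare the laws of $(\lambda,\theta_1,\dots,\theta_n)$ under the two priors. Partition the support into $\{\lo\}$, $\{\tau_m\}$ and the cells $\{\tau_{j-1},\tau_j'\}$. Cell $j$ has probability $\lambda w_j$, where $w_j=D_{j-1}-D_j$ does not depend on $u$. Condition on $\lambda$ and on the cell of each observation, whose joint law is the same under both priors. The outcomes within different cells are then independent.

Given $u_j$, each of the $N_j$ observations in cell $j$ equals $\tau_j'$ with probability $q_j+u_j/w_j$, where $q_j=(d_j-D_j)/w_j$ is bounded away from $0$ and $1$. Relative to $u_j=0$, their likelihood ratio is
\[
\prod_{i=1}^{N_j}(1+\beta_ju_j\zeta_i),\qquad\beta_j=\frac1{w_j\sqrt{q_j(1-q_j)}}\le Cm,
\]
where the $\zeta_i$ are the standardized indicators of $\tau_j'$. When $u_j=0$, products of distinct $\zeta_i$ are orthonormal. Expand the likelihood ratio and use the matching moments. The squared $L^2$ distance between its averages under $\mu_0$ and $\mu_1$ is at most
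\[
4\sum_{r\ge k}\binom{N_j}r\Big(\frac{Ck}m\Big)^{2r}.
\]
Since $\E\binom{N_j}r\le(Cn/m)^r/r!$ and $n\le m^3$, this has expectation at most $C_k(n/m^3)^k$.

Total variation is bounded by the $L^2$ distance and is subadditive over independent cells. By Jensen's inequality, the two laws of $(\lambda,\theta_1,\dots,\theta_n)$ are within $C_km(n/m^3)^{k/2}$ in total variation. As $n/m^3\le n^{-3\varepsilon/4}$, we can fix $k$ so that this is at most $1/n$ for large $n$. Adjoining the randomization used by $L_n$ does not change the distance. With \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:diff}
\PP_1(L_n\le\Pi(F))-\PP_0(L_n\le\Pi(F))\ge\PP_0\Big(\frac{L_n}{\Pi_0+\rho}\le\lambda<\frac{L_n}{\Pi_0}\Big)-\frac2n.
\end{equation}

\paragraph{Step 4: The difference in coverage.} Let $N$ count the observations different from $\lo$. Under $\PP_0$, both $N/n$ and $L_n/\Pi_0$ are within $O_p(n^{-1/2})$ of $\lambda$, and $\lambda\in(1/3,2/3)$ with probability $2/3$. For some fixed $J$, the event
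\[
E=\big\{1/3\le N/n\le2/3,\ |L_n/\Pi_0-N/n|\le J/\sqrt n\big\}
\]
therefore has probability at least $1/2$ for large $n$.

Given the sample and the randomization, $\lambda$ has density proportional to $\lambda^N(1-\lambda)^{n-N}$ on $[1/4,3/4]$. This density is at least $(n+1)\binom nN\lambda^N(1-\lambda)^{n-N}$. On $E$, Stirling's formula bounds it below by a positive multiple of $\sqrt n$ whenever $|\lambda-N/n|\le(J+1)/\sqrt n$. Also on $E$, the interval in \eqref{eq:diff} has length of exact order $\rho=o(n^{-1/2})$, so it lies in that range.

The right side of \eqref{eq:diff} is thus at least a positive multiple of $\sqrt n\,m^{-2}$, which is of order $n^{-1/6-\varepsilon/2}$. The two terms on the left are averages of coverage probabilities over $\F(\sigma_0)$. At least one of them differs from $1-\alpha$ by half this amount, which exceeds $n^{-1/6-\varepsilon}$ for large $n$.\qed

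\end{document}
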